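# Nonparametric Tests of Heterogeneous Treatment Effects under Interference in Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under clustered interference, a treatment effect may vary with a unit's covariates or with its exposure to the treatments of others. Owusu (2024) tests for each kind of variation with integrated absolute differences of kernel estimators, and derives a normal null limit for clusters of fixed size. We extend that theory to growing clusters and find where it ends. Let $m$ bound the cluster size, $N$ be the number of units, and $\eta$ be the volume of a kernel window. With cluster-robust standard errors, the normal limit holds if $m^2\eta\to0$ and $N\eta^{3/2}\to\infty$, and both conditions are sharp. Beyond the first threshold the limits contain weighted chi-square terms, and ignoring within-cluster dependence can drive the size of the test to one. A sign-flip bootstrap remains valid. We also obtain the minimax separation rate for every cluster size and show that the test attains it.

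*JEL Classification:* C12, C14, C21.

## 1 Introduction

A policymaker who knows the average effect of a program also wants to know for whom it works, and whether it will work at another scale. When members of a village or school affect one another, the effect may vary with pre-treatment covariates, with exposure to the treatments of others, or with both. Owusu (2024) proposes a test for each source of heterogeneity. Both tests integrate absolute differences between kernel estimators of the conditional average treatment effect (CATE). The main result is that the standardized statistics are asymptotically normal, so the tests have correct size and nontrivial local power.

That result holds the cluster size fixed and treats within-cluster dependence as negligible. Yet the application in the same paper has 47 villages with about 56 sampled households each. We let the clusters grow, and make three contributions.

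First, we characterize the null distribution. With cluster-robust standard errors it is normal when $m^2\eta\to0$ and $N\eta^{3/2}\to\infty$. We exhibit designs that defeat the normal limit at each threshold. For larger clusters the limit is a normal variable plus a weighted sum of centered chi-square variables. If within-cluster covariances are ignored there, the test can reject a true null with probability tending to one, even though ignoring them is harmless at any single point.

Second, we prove that a sign-flip bootstrap is valid on both sides of the cluster-size threshold. With finitely many exposure values it accommodates $m=o(C)$, where $C$ is the number of clusters.

Third, we determine the optimal power. Suppose there are $d$ covariates, $q$ continuous cluster-level exposures, and smoothness $s>(d+q)/2$. For every cluster size, the minimax separation rate is
$$\rho^*=N^{-2s/(4s+d+q)}+C^{-2s/(4s+q)}.$$
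The test attains this rate, after subsampling units if the clusters are very large.

The proofs rest on an invariance principle for the $L_1$ norm of a sum of independent random fields. It needs no local dependence, so it handles large clusters, pairwise differences and the bootstrap together.

These gains have costs. We assume eighth moments, whereas Owusu (2024) assumes third moments together with a convergence rate for the estimated weights. We also cap the pointwise $t$-ratio and omit pairs of points with overlapping windows.

Section 2 gives the framework and Section 3 the results. Section 4 shows that the thresholds are sharp, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Normal limits for $L_1$ functionals of kernel estimators are usually proved by Poissonization (Giné, Mason and Zaitsev, 2003; Lee, Song and Whang, 2013; Chang, Lee and Whang, 2015). Owusu (2024) follows this route, requires $N\eta^3\to\infty$, and leaves bootstrap theory open.

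The closest work is the revised version of that paper (Owusu, revised). It allows continuous exposures and treats within-cluster dependence through second-order Poincaré inequalities. Its results assume bounded cluster sizes, a bounded intensity of within-cluster pairs, and $\eta\approx N^{-a}$ with $3/7<a<1/2$. It describes its conditions for slowly growing clusters as restrictive. It also covers estimated pseudo-outcomes, which we do not.

Owusu (2026) studies pairwise-difference statistics for independent data under $N\eta^3\to\infty$. Our variance estimator has the pre-limit form used there. That paper also observes that a drift enters the statistic only quadratically, and that estimating the centering produces errors of order $(N\eta^{3/2})^{-1}$.

For pointwise kernel regression, Lin and Carroll (2000) justify working independence in bounded clusters. Shimizu (2025) shows that dependence begins to matter when a window holds several units of one cluster. Our threshold for the integrated statistic is reached much earlier.

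Mixed normal and chi-square limits, and their calibration by sign flips, are known for squared Euclidean norms (Wang and Xu, 2022). Giessing and Fan (2020) give Gaussian approximations for $\ell_p$ norms. Our bootstrap is a score bootstrap in the sense of Kline and Santos (2012), and our lower bound uses the method of Ingster (1993).

## 2 Framework

### 2.1 Setup

We observe $C$ independent and identically distributed clusters. Cluster $c$ contains $N_c\le m$ units. Unit $i$ has outcome $Y_{ci}$, treatment $T_{ci}\in\{0,1\}$, covariates $X_{ci}\in\mathbb R^d$, and an exposure $\Pi_{ci}$ that summarizes the treatments in its cluster. The exposure is either continuous in $\mathbb R^q$ or takes values in a fixed finite set, in which case $q=0$.

Write $Z=(X,\Pi)$, $D=d+q$ and $N=C\,EN_c$. Limits are taken as $C\to\infty$. Both $m$ and the law of a cluster may change with $C$, so the results are uniform over laws that satisfy the assumptions uniformly.

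Variables without subscripts follow the unit-level law. The probability of a set is the expected number of a cluster's units in that set, divided by $EN_c$. Let $f_t(z)$ be the joint density of $(Z,T)$ at $(z,t)$, and put
$$g_t(z)=E[Y\mid Z=z,T=t],\qquad \tau=g_1-g_0 .$$
Under the identifying assumptions of Owusu (2024, Proposition 1), $\tau(x,\pi)$ is the CATE at covariate value $x$ and exposure $\pi$.

### 2.2 The Testing Problem

The region of interest is $\mathcal Z=[0,1]^d\times\boldsymbol\Pi$, where $\boldsymbol\Pi$ is $[0,1]^q$ or the finite exposure set. The null hypotheses are
$$H_0^\Pi:\ \tau(x,\pi)=\tau(x,\pi')\ \text{ for all }x,\pi,\pi',\qquad H_0^X:\ \tau(x,\pi)=\tau(x',\pi)\ \text{ for all }x,x',\pi .$$
Fix either one. Let $\mu_0$ be the uniform law on the pairs $u=(z,z')$ that it compares, and put $\Gamma(u)=\tau(z)-\tau(z')$. The null is then $\Gamma=0$. The two tests can be combined by Holm's (1979) procedure.

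### 2.3 Test Statistics

Given a kernel $k$ and bandwidths $h,b$, let
$$k_z(Z)=\prod_{l\le d}k\Big(\frac{x_l-X_l}{h}\Big)\prod_{l\le q}k\Big(\frac{\pi_l-\Pi_l}{b}\Big).$$
When $q=0$, the second product is replaced by $1\{\Pi=\pi\}$. The *window* $\mathcal W_z$ is the corresponding box centered at $z$, with sides $h$ and $b$. Put $\eta=h^db^q$ and $n=N\eta$. Let $\mu$ be $\mu_0$ conditioned on the two windows being disjoint.

A pair $u$ defines four cells $(z_j,t_j)=(z,1),(z,0),(z',1),(z',0)$, with signs $\iota_j=+,-,-,+$. The cluster totals and the cell estimators are
$$p_{cj}=\sum_ik_{z_j}(Z_{ci})1\{T_{ci}=t_j\},\qquad y_{cj}=\sum_ik_{z_j}(Z_{ci})1\{T_{ci}=t_j\}Y_{ci},\qquad \hat g_j=\frac{\sum_cy_{cj}}{\sum_cp_{cj}} .$$
The estimated contrast, its cluster scores, and its cluster-robust variance are
$$\hat\Gamma(u)=\sum_j\iota_j\hat g_j,\qquad \hat\psi_c(u)=\sum_j\iota_j\frac{y_{cj}-\hat g_jp_{cj}}{\sum_{c'}p_{c'j}},\qquad \hat\omega^2(u)=\sum_c\hat\psi_c(u)^2 .$$
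Ratios with zero denominator are set to zero. With $\hat n=\eta\sum_cN_c$, the test statistic is
$$\hat T=\int\min\{|\hat\Gamma|/\hat\omega,\ \hat n\}\,d\mu .$$
The cap only guards against nearly empty windows.

For standard normal variables with correlation $r$, the covariance of their absolute values is $\mathcal V(r)=\frac2\pi(r\arcsin r+\sqrt{1-r^2}-1)$ (Nabeya, 1951). We therefore set
$$\hat r(u,v)=\frac{\sum_c\hat\psi_c(u)\hat\psi_c(v)}{\hat\omega(u)\hat\omega(v)},\qquad \hat\sigma_G^2=\iint\mathcal V(\hat r)\,d\mu\,d\mu,\qquad \hat S=\frac{\hat T-\sqrt{2/\pi}}{\hat\sigma_G}.$$
The *normal test* rejects when $\hat S>z_{1-\alpha}$, where $0<\alpha<1/2$.

## 3 Asymptotic Results

The population counterparts of these quantities are
$$\bar g_j=\frac{Ey_{cj}}{Ep_{cj}},\qquad \psi_c=\sum_j\iota_j\frac{y_{cj}-\bar g_jp_{cj}}{C\,Ep_{cj}},\qquad \omega^2=C\,E\psi_c^2 .$$
Let $U_c(z)=\sum_i1\{Z_{ci}\in\mathcal W_z\}(1+|Y_{ci}|)$. Throughout, $K$ is a fixed constant.

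**Assumption 1 (Smoothness).** On a fixed neighborhood of $\mathcal Z$, $f_t\ge1/K$, and $f_t,g_t$ have Hölder norm of order $s$ at most $K$ in the continuous coordinates. The kernel is bounded, is supported on $[-\frac12,\frac12]$, integrates to one, and has zero moments of orders $1\le j<s$.

**Assumption 2 (Windows).** (a) $C\,EU_c(z)^8\le Kn$ on $\mathcal Z$. (b) $n\omega^2(u)\ge1/K$ on the support of $\mu$.

**Assumption 3 (Bandwidths).** Let $\bar h=\max(h,b)$, or $\bar h=h$ if $q=0$. Then $\bar h\to0$, and (a) $N\eta^{3/2}\to\infty$; (b) $N\eta/m\to\infty$; (c) $N\eta^{1/2}\bar h^{2s}\to0$.

For bounded clusters, Assumption 2(a) follows from a bound on $E[Y^8\mid Z]$, however the units of a cluster are placed. Assumption 3(b) follows from 3(a) whenever $m^2\eta$ is bounded.

For bounded clusters with $h=b$ and $\eta=N^{-a}$, Assumption 3 reads
$$\frac{2D}{4s+D}<a<\frac23 .$$
This range is nonempty when $s>D/2$. Owusu (2024) needs $d/(2s)<a<1/3$, and hence $s>3d/2$.

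The extent to which a cluster links different windows is measured by
$$\gamma=\sup\{n^{-1}C\,E[U_c(z)U_c(z')]:\ \mathcal W_z\cap\mathcal W_{z'}=\emptyset\}.$$

**Example 1 (Large clusters).** Let $\mathcal A_c$ contain the size, treatments and exposures of cluster $c$, and possibly latent variables. Suppose that, given $\mathcal A_c$, the $X_{ci}$ are independent with densities at most $K$. Suppose also that $E[Y_{ci}^8\mid\mathcal A_c,X_{c1},X_{c2},\dots]\le K$ and $\operatorname{Var}(Y\mid Z,T)\ge1/K$. Dependence among outcomes is unrestricted. If Assumption 1 holds and $mh^d\to0$, then Assumption 2 holds, with a larger constant, and $\gamma=O(mh^d)$.

### 3.1 Asymptotic Null Distribution

Put $\xi_c=\psi_c/\omega$ and $L=\sum_c\xi_c$. Let $r$ be the covariance kernel of $L$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ on $L^2(\mu)$, and let $\sigma^2=\iint r^2$. For a centered Gaussian field $G$ with covariance $r$, define
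$$T_G=\int|G|\,d\mu,\qquad \sigma_G^2=\operatorname{Var}(T_G),\qquad S_G=\frac{T_G-\sqrt{2/\pi}}{\sigma_G}.$$
Below, $\mathbb Z_0,\mathbb Z_1,\dots$ are independent standard normal variables.

**Theorem 1.** Let Assumptions 1–3 and the null hypothesis hold.

(i) The Lévy distance between the laws of $\hat S$ and $S_G$ tends to zero.

(ii) If $m^2\eta\to0$, then $\hat S\Rightarrow N(0,1)$.

(iii) If $\gamma\to0$ and $\lambda_j/(\sqrt{2\pi}\,\sigma_G)\to\theta_j$ for every $j$, then
$$\hat S\Rightarrow\sum_{j\ge1}\theta_j(\mathbb Z_j^2-1)+\Big(1-2\sum_{j\ge1}\theta_j^2\Big)^{1/2}\mathbb Z_0 .\tag{1}$$
This limit is normal if and only if $\theta_1=0$.

Every subsequence has a further subsequence along which the $\theta_j$ exist. Part (iii) therefore describes all possible limits when $\gamma\to0$.

### 3.2 Power Properties

**Theorem 2.** Let Assumptions 1–3 hold. Then $\eta\lesssim\sigma^2\lesssim\eta\min(m,1+m\gamma)$, and:

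(i) If $n(\int|\Gamma|\,d\mu)^2/\sigma\to\infty$, then $\hat S\to\infty$ in probability.

(ii) If $m^2\eta\to0$ and $n\sup\Gamma^2=O(\sigma)$, then
$$P(\hat S>z_{1-\alpha})=1-\Phi\Big(z_{1-\alpha}-\frac{\int(\Gamma/\omega)^2d\mu}{\sqrt{2\pi}\,\sigma_G}\Big)+o(1).$$

Part (i) covers fixed alternatives, and also alternatives whose shape changes with $C$. It leads to an optimality result.

Let all clusters have size $m$, where $m=m_C$ is an arbitrary sequence. Fix laws of $(X,T,\Pi)$ that meet the conditions on these variables in Assumption 1 and Example 1. Suppose the exposure is common to the cluster and has a bounded density. Let $\mathcal P$ contain all laws with this design that satisfy Assumption 1 and the moment conditions of Example 1, with $K$ large enough. Let $\mathcal P_0\subset\mathcal P$ be the null laws, and let $\mathcal P(\rho)$ be the laws with $\int|\Gamma|\,d\mu_0\ge\rho$. Put $m_*=C^{d/(4s+q)}$.

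**Theorem 3.** Let $s>D/2$ and $\rho^*=N^{-2s/(4s+D)}+C^{-2s/(4s+q)}$.

(i) If $\rho/\rho^*\to0$, every test of asymptotic level $\alpha$ on $\mathcal P_0$ has minimum power over $\mathcal P(\rho)$ at most $\alpha+o(1)$.

(ii) If $\rho/\rho^*\to\infty$, apply the normal test to $\min(m,\lceil m_*\rceil)$ randomly chosen units of each cluster. For a suitable bandwidth, its rejection probability tends to $\alpha$ uniformly on $\mathcal P_0$ and to one uniformly on $\mathcal P(\rho)$.

Up to $m_*$ units per cluster, dependence costs nothing in rate. Beyond $m_*$, only additional clusters improve the worst-case rate.

### 3.3 Bootstrap-Based Inference

Draw independent random signs $e_1,\dots,e_C$ and set
$$\hat T^*=\int\min\Big\{\Big|\sum_ce_c\hat\psi_c\Big|\Big/\hat\omega,\ \hat n\Big\}\,d\mu,\qquad \hat p=P^*(\hat T^*\ge\hat T),$$
where $P^*$ conditions on the data. This single scheme serves both hypotheses. It differs from the two algorithms in Owusu (2024).

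**Theorem 4.** Let Assumptions 1–3 hold, and suppose that $m^2\eta\to0$ or $\gamma\to0$. Whether or not the null is true,
$$\sup_x|P^*(\hat T^*\le x)-P(T_G\le x)|\to0\quad\text{in probability}.$$
Under the null, $P(\hat p\le\alpha)\to\alpha$. Under the condition of Theorem 2(i), $P(\hat p\le\alpha)\to1$.

Consider Example 1 with $q=0$ and equal cluster sizes. A bandwidth meeting the conditions for the normal test exists if $m=o(\sqrt C)$ and $s>d/2$. One for the bootstrap test exists if $m=o(C)$ and $s>3d/4$.

## 4 Designs at the Thresholds

In both designs below, each cluster has $m$ units, with $m$ divisible by three. A random third or two thirds of the units are treated, each with probability one half, and the exposure is the treated share. We test $H_0^\Pi$ with the uniform kernel. The null holds and the smoothing bias is zero, so Assumption 3(c) is not needed.

Let $\vartheta_c$ and $\varepsilon_{ci}$ be independent standard normal variables, independent of the design. Let $\omega_0^2$ be $\omega^2$ with the covariances between distinct units omitted.

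**Proposition 1.** (a) Let the $X_{ci}$ be independent and uniform on $[-1,2]^d$, and let $Y_{ci}=T_{ci}\vartheta_c+\varepsilon_{ci}$. Suppose that $m\eta\to0$ and Assumptions 3(a,b) hold. If $\liminf m^2\eta>0$, no subsequential limit of $\hat S$ is normal. If $m^2\eta\to\infty$, then $\hat S\Rightarrow(\mathbb Z_1^2-1)/\sqrt2$, and
$$\eta^{-1/2}\Big(\int|\hat\Gamma|/\omega_0\,d\mu-\sqrt{2/\pi}\Big)\to\infty\quad\text{in probability}.\tag{2}$$

(b) Let $m=3$ and $Y_{ci}=\varepsilon_{ci}$. Give one random unit of each cluster a covariate uniform on $[-1,2]^d$, and give the others covariates uniform on $[5,6]^d$. If $\eta\to0$ and $n/\log(1/\eta)\to\infty$, then
$$P(\hat S\le z_{1-\alpha})\le K'N^2\eta^3+o(1)$$
for a constant $K'$.

Up to a constant factor, the left side of (2) is the statistic of Owusu (2024) with its working-independence weights known. The size of that test thus tends to one, although $\omega_0/\omega\to1$. In the same regime, the normal test at nominal level 1% has limiting size about 3.8%, while the bootstrap test has correct size. Part (b) shows that keeping $N\eta^{3/2}$ bounded away from zero is not enough.

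## 5 Conclusion

Integrated kernel tests react to within-cluster dependence well before pointwise estimators do. The normal approximation can fail once the cluster size reaches $\eta^{-1/2}$, but a sign-flip bootstrap remains valid beyond that point. The tests attain the minimax separation rate for every cluster size. We have not treated unknown smoothness, $s\le D/2$, or estimated first stages.

# Appendix

The symbol $\lesssim$ hides constants that do not depend on $C$. The constant $c_1>0$ may change between lines. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mu)$ and $L^1(\mu)$, and identify kernels with integral operators.

## A Preliminary Results

### A.1 An invariance principle

In Appendices A and C, $\mu$ is any probability measure. The $\xi_c$ are any i.i.d. centered, jointly measurable fields whose sum $L$ has unit variance at every point. Define $r,\lambda_j,\sigma,G$ as in Section 3.1, so that $\lambda_1\le\sigma\le1$. We assume that
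$$\ell\ge\sup_uC\,E\xi_1(u)^4,\qquad \kappa\ge C\,E\|\xi_1\|^4,\qquad \ell+\sqrt\kappa=o(\sigma).\tag{A.0}$$
By Jensen's inequality, $\ell$ and $\kappa$ are at least $1/C$.

**Theorem A.** Let $a$ and $\Delta$ be deterministic functions with $|a|\lesssim1$ and $|\Delta|\lesssim\sqrt\sigma$. Put $F(x)=\sigma^{-1}\int a|x+\Delta|\,d\mu$. Then $Ee^{iF(L)}-Ee^{iF(G)}\to0$.

The proof is in Appendix C.

### A.2 Characteristic functions and smoothing

Write $G=\sum_c\xi_c^G$ with i.i.d. Gaussian summands. These satisfy the moment bounds in (A.0) up to a factor of three. Let $\xi$ denote a summand of either kind, and let $H$ be a sum of between $C-2$ and $C$ independent summands of either kind.

Put $A_*=c_0\ell^{-1/2}$, with $c_0$ a small constant, and let $|t|,|t'|\le2A_*$. Expanding the logarithm of each characteristic function to fourth order gives
$$Ee^{itH(u)}=e^{-t^2EH(u)^2/2}\{1-it^3EH(u)^3/6\}+O\big(\ell(t^4+t^6)e^{-c_1t^2}\big),\tag{A.1}$$
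with $|EH(u)^3|\lesssim\sqrt\ell$. The same expansion gives, for every real $\delta$,
$$|Ee^{itH(u)}|\le e^{-c_1t^2},\qquad |E\sin t(H(u)+\delta)|\lesssim|t|(|\delta|+\sqrt\ell)e^{-c_1t^2}.\tag{A.2}$$

Call $(u,v)$ *separated* if $|r(u,v)|\le\frac12$. The other pairs have measure at most $4\sigma^2$. For a separated pair, $t\xi(u)+t'\xi(v)$ has variance at least $(t^2+t'^2)/(2C)$ and third absolute moment $\lesssim c_0(t^2+t'^2)/C$. Hence
$$\max\{|Ee^{it\xi(u)+it'\xi(v)}|,\ |Ee^{it\xi(u)}Ee^{it'\xi(v)}|\}\le e^{-c_1(t^2+t'^2)/C}.\tag{A.3}$$

Define $\bar r=|r|+\{C\,E\xi_1(u)^2\xi_1(v)^2\}^{1/2}+\sqrt\kappa$, so that $\iint\bar r^2\lesssim\sigma^2$. Write $e^{it\xi}=1+it\xi+O(t^2\xi^2)$. By Cauchy–Schwarz, $C\,E\xi(u)^2|\xi(v)|\lesssim\bar r$. For all pairs, therefore,
$$C\,|Ee^{it\xi(u)+it'\xi(v)}-Ee^{it\xi(u)}Ee^{it'\xi(v)}|\lesssim|tt'|(1+|t|+|t'|)\,\bar r(u,v).\tag{A.4}$$

Esseen's (1966) inequality bounds the probability of a cube of side $1/A$ in $\mathbb R^j$ by a constant times $A^{-j}\int_{[-A,A]^j}|\varphi|$, where $\varphi$ is the characteristic function. Let $H'$ be a sum of at least $C/3$ summands, and let $I,I'$ be intervals of length $\gtrsim\sqrt\ell$. Then
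$$P(H'(u)\in I)\lesssim|I|,\qquad P(H'(u)\in I,\ H'(v)\in I')\lesssim|I||I'|,\tag{A.5}$$
the second bound for separated pairs. By (A.3), it remains true if some summands are replaced at $v$ by independent copies.

Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and define
$$\phi_A(x)=\frac2\pi\int_0^\infty\frac{1-\chi(t/A)\cos tx}{t^2}\,dt,\qquad \phi_A'(x)=\frac2\pi\int_0^\infty\chi(t/A)\frac{\sin tx}{t}\,dt .$$
This is the convolution of $|x|$ with an even Schwartz kernel of integral one and scale $1/A$. Consequently,
$$A\big||x|-\phi_A(x)\big|+|\operatorname{sgn}x-\phi_A'(x)|\lesssim(1+A^2x^2)^{-1}.\tag{A.6}$$
Summing (A.5) over intervals of length $1/A_*$ gives
$$E\big||H+\delta|-\phi_{A_*}(H+\delta)\big|\lesssim\ell,\qquad E|\operatorname{sgn}(H+\delta)-\phi'_{A_*}(H+\delta)|\lesssim\sqrt\ell.\tag{A.7}$$

**Lemma 1.** Uniformly in $1\le A\le A_*$ and real $\delta,\delta'$,
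$$|\operatorname{Cov}(\phi_A'(H(u)+\delta),\ \phi_A'(H(v)+\delta'))|\lesssim\bar r(u,v).$$

*Proof.* If the pair is not separated, use that $\phi_A'$ is uniformly bounded. Otherwise, telescope the difference between the joint characteristic function of $(H(u),H(v))$ and the product of its marginals. By (A.3) and (A.4), it is $\lesssim|tt'|e^{-c_1(t^2+t'^2)}\bar r$. Now integrate against $dt\,dt'/|tt'|$. ∎

### A.3 The Gaussian statistic

Since $r^2/\pi\le\mathcal V(r)\le r^2$, we have $\sigma_G\asymp\sigma$. Let $r_l$ be the operator with kernel $r^l$. The identity $\langle y,r_{l+1}y\rangle=E\langle yG,r_l(yG)\rangle$ shows that $\|r_l\|_{\rm op}$ is nonincreasing in $l\ge1$.

**Lemma 2.** (i) For bounded deterministic $\Delta$, the variable $\int(|G+\Delta|-|G|)\,d\mu$ has mean $\|\Delta\|^2/\sqrt{2\pi}+O(\int\Delta^4d\mu)$ and variance at most $\lambda_1\|\Delta\|^2$.

(ii) If $\|r_2\|_{\rm op}=o(\sigma)$ and $\lambda_j/(\sqrt{2\pi}\sigma_G)\to\theta_j$ for all $j$, then $S_G$ converges in law to (1). This law is continuous, and it is normal exactly when $\theta_1=0$.

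*Proof.* (i) The mean follows from a Taylor expansion of $E|\mathbb Z_0+\delta|$. Expand $|G(u)+\Delta(u)|-|G(u)|$ in orthonormal Hermite polynomials, with coefficients $a_l(u)$. The variance is $\sum_{l\ge1}\langle a_l,r_la_l\rangle\le\lambda_1\sum_l\|a_l\|^2\le\lambda_1\|\Delta\|^2$.

(ii) We use the Wiener chaos calculus of Nourdin and Peccati (2012). The asymptotic independence below is of the kind studied by Nourdin and Rosiński (2014).

Write $G(u)=I_1(\mathsf e_u)$. In terms of the monic Hermite polynomials, $|x|=\sqrt{2/\pi}+\sum_{l=2,4,\dots}a_l\mathrm{He}_l(x)$ with $a_2=1/\sqrt{2\pi}$. Then
$$S_G=\sum_lI_l(\mathsf f_l),\qquad \mathsf f_l=a_l\sigma_G^{-1}\int\mathsf e_u^{\otimes l}\,d\mu .$$
The $l$th term has variance at most $\pi\,l!\,a_l^2$. These bounds are summable, so we may truncate the series at a fixed order.

For $l\ge4$ and $1\le j<l$, one of $j$ and $l-j$ is at least two. Hence
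$$\|\mathsf f_l\otimes_j\mathsf f_l\|^2=a_l^4\sigma_G^{-4}\operatorname{tr}(r_jr_{l-j}r_jr_{l-j})\lesssim\sigma^{-2}\|r_2\|_{\rm op}^2\to0 .$$
For $j\le l'\le l$ and $j<l$, it follows that $\|\mathsf f_{l'}\otimes_j\mathsf f_l\|^2\le\|\mathsf f_{l'}\|^2\|\mathsf f_l\otimes_{l-j}\mathsf f_l\|\to0$.

Put $J=I_2(\mathsf f_2)$, $J'=\sum_{l\ge4}I_l(\mathsf f_l)$ and $J''=\sum_{l\ge4}I_l(\mathsf f_l)/l$. Let $\nabla$ be the Malliavin derivative. The product formula gives $\langle\nabla J'',\nabla J\rangle\to0$ and $\langle\nabla J'',\nabla J'\rangle-EJ'^2\to0$ in $L^2$. By Gaussian integration by parts, $\varphi(t,t')=Ee^{itJ+it'J'}$ satisfies
$$\partial_{t'}\varphi=-t'(EJ'^2)\varphi+o(1)$$
locally uniformly. Thus $J'$ is asymptotically normal and independent of $J$.

Finally, $J$ has the law of $\sum_j\lambda_j(\mathbb Z_j^2-1)/(\sqrt{2\pi}\sigma_G)$. Keep a slowly growing number of leading terms and apply the Lindeberg theorem to the rest. Since the total variance is one, the limit is (1). If $\theta_1>0$, this limit has an independent chi-square summand and third cumulant $8\sum\theta_j^3>0$. ∎

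## B Proofs of the Main Results

Assumptions 1–3 hold in B.1–B.3. Put $\bar\Gamma=\sum_j\iota_j\bar g_j$, $\Delta=\bar\Gamma/\omega$ and $U_c(u)=U_c(z)+U_c(z')$. Note that $U_c$ is either zero or at least one. Both marginals of $\mu$ have bounded densities, so
$$\mu\{u:U_c(u)\ne0\}\lesssim m\eta.\tag{B.1}$$

### B.1 Orders of magnitude

**Lemma 3.** (i) $\omega^2\asymp1/n$ and $n\lesssim C$.

(ii) $\lambda_1\lesssim m\eta$ and $\eta\lesssim\sigma^2\lesssim\eta\min(m,1+m\gamma)$.

(iii) (A.0) holds with $\ell\asymp1/n$ and $\kappa\asymp m\eta/n$.

(iv) If $m^2\eta\to0$ or $\gamma\to0$, then $\|r_2\|_{\rm op}=o(\sigma)$.

(v) $\sup|\Delta-\Gamma/\omega|=o(\sqrt\sigma)$.

*Proof.* The usual kernel expansion gives $C\,Ep_{cj}/n=f_{t_j}(z_j)+O(\bar h^s)$ and $\bar g_j=g_{t_j}(z_j)+O(\bar h^s)$. Hence $|\psi_c|\lesssim U_c/n$ and $\omega^2\asymp1/n$. It follows that $|\xi_c|\lesssim U_c/\sqrt n$ and $1/C\le C\,E\xi_c^4\lesssim1/n$. This proves (i).

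By (B.1) and Cauchy–Schwarz,
$$C\,E\|\xi_c\|^4\lesssim m\eta/n,\qquad C\,E\Big(\int|y\xi_c|\,d\mu\Big)^2\lesssim m\eta\|y\|^2 .$$
So $\sigma^2\le\lambda_1\lesssim m\eta$ and $\iint|r|\lesssim m\eta$. For fixed $u$, the points $v$ with a window meeting a window of $u$ have measure $O(\eta)$. For all other $v$, $|r(u,v)|\lesssim\gamma$. This gives $\sigma^2\lesssim\eta+\gamma m\eta$. Bounding the first part of $r^2$ by Schur's test, and the second by its Hilbert–Schmidt norm, also gives
$$\|r_2\|_{\rm op}\lesssim\eta+\gamma\sigma.\tag{B.2}$$

For the lower bound on $\sigma$, write $L(u)=\{\Psi(z)-\Psi(z')\}/\omega(u)$, where $\Psi(z)$ collects the two cells at $z$ in $\sum_c\psi_c$. Partition $\mathcal Z$ into boxes with sides at most $\epsilon h$ and $\epsilon b$. For fixed $\epsilon$ there are $O(1/\eta)$ boxes.

Take $z,\tilde z$ in the same box. Put $B_c=\sum_i|k_z-k_{\tilde z}|(Z_{ci})$ and $\tilde U_c=U_c(z)+U_c(\tilde z)$. By Cauchy–Schwarz, the squared contribution of cluster $c$ to $\Psi(z)-\Psi(\tilde z)$ is $\lesssim n^{-2}(B_c+o(1))\tilde U_c^2$. Continuity of translation in $L^1$ gives $C\,EB_c\le n\delta(\epsilon)$, with $\delta(\epsilon)\to0$. Since $B_c\lesssim\tilde U_c$, Hölder's inequality gives $C\,EB_c\tilde U_c^2\lesssim n\delta(\epsilon)^{1/3}$.

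Now replace $\Psi$ on each box by its value at one point. For small fixed $\epsilon$, this yields a field $\tilde L$ with $E\|L-\tilde L\|^2\le\frac12$. It lies in a fixed subspace of dimension $O(1/\eta)$. If $P$ projects on that subspace, then $\frac12\le\operatorname{tr}(Pr)\le\sqrt{\operatorname{rank}P}\,\sigma$. This completes (ii).

Parts (iii) and (v) now follow from $\sigma^2\gtrsim\eta$ and Assumption 3. Part (iv) follows from (B.2) and $\|r_2\|_{\rm op}\le\lambda_1$. ∎

### B.2 Linearization

Regard the sign $e_c$ as part of cluster $c$, and put $L^*=\sum_ce_c\xi_c$ and $\tilde y_{cj}=y_{cj}-\bar g_jp_{cj}$. Let the vector $R_c(u)$ list the eight variables $\tilde y_{cj},p_{cj}$, their squares and pairwise products, and their products with $e_c$. Define
$$\zeta_c=n^{-1/2}(R_c-ER_c),\qquad \mathbf S=\sum_c\zeta_c .$$
Since $|R_c|\lesssim U_c^2$, we have $C\,E|\zeta_c|^2\lesssim1$, $C\,E|\zeta_c|^4\lesssim1/n$ and $E|\mathbf S|^4\lesssim1$. Both $L$ and $L^*$ are linear forms in $\mathbf S$ with bounded coefficients.

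**Lemma 4.** Let $Q=Q_u$ be quadratic forms with bounded coefficients, and let $\delta$ be a bounded deterministic function, possibly depending on $C$. Then
$$\int|L+\delta+n^{-1/2}Q(\mathbf S)|\,d\mu=\int|L+\delta|\,d\mu+o_P(\sigma)+O_P(n^{-1/2}\|\delta\|_1).$$
The same holds with $L^*$ in place of $L$.

*Proof.* Put $V=1+|\mathbf S(u)|$. Split the clusters into two halves, with corresponding quantities $V_1,V_2$, so that $V\le2\max(V_1,V_2)$. Condition on one half and apply (A.5) to the other. For $|I|\gtrsim n^{-1/2}$ and any fixed $K'$, this gives
$$E[V^41\{L\in I\}]\lesssim|I|,\qquad E[V^21\{|L+\delta|\le K'n^{-1/2}V^2\}]\lesssim n^{-1/2}.\tag{B.3}$$
The bivariate bound in (A.5) extends to fourth-power weights in the same way.

We have $\big||x+y|-|x|-y\operatorname{sgn}x\big|\le2|y|1\{|x|\le|y|\}$. By (B.3), the difference of the two integrals is therefore
$$n^{-1/2}\int w\,d\mu+O_P(1/n),\qquad w=\operatorname{sgn}(L+\delta)Q(\mathbf S).$$

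*Mean of $w$.* By (A.6) and (B.3), replacing $\operatorname{sgn}$ by $\phi'_{A_*}$ changes $Ew$ by $O(n^{-1/2})$. Let $\varphi=Ee^{it\xi_1}$. For coordinates $j,l$,
$$E[e^{itL}\mathbf S_j\mathbf S_l]=C\varphi^{C-1}E[e^{it\xi_1}\zeta_{1j}\zeta_{1l}]+C(C-1)\varphi^{C-2}E[e^{it\xi_1}\zeta_{1j}]E[e^{it\xi_1}\zeta_{1l}].$$
Here $C\,E[e^{it\xi_1}\zeta_{1j}\zeta_{1l}]$ is a bounded real number plus $O(|t|n^{-1/2})$. Also, $C\,E[e^{it\xi_1}\zeta_{1j}]$ is $it$ times a bounded real number, plus $O(t^2n^{-1/2})$. With (A.2), this gives
$$|E[\sin t(L+\delta)\,Q(\mathbf S)]|\lesssim|t|(|\delta|+n^{-1/2})e^{-c_1t^2}.$$
Integrating against $dt/t$ yields $|Ew|\lesssim|\delta|+n^{-1/2}$.

*Variance of $\int w\,d\mu$.* Pairs that are not separated contribute $O(\sigma^2)$. For separated pairs we use a resampling identity, as in Chatterjee (2008). Let $w^{(c)}$ be computed with cluster $c$ replaced by an independent copy, and $w^{[c]}$ with the first $c$ clusters replaced. Telescoping, and exchanging cluster $c$ with its copy, gives
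$$\operatorname{Cov}(w(u),w(v))=\tfrac12\sum_cE\big[(w-w^{(c)})(u)\,(w^{[c-1]}-w^{[c]})(v)\big].$$

Let $U_c'$ refer to the copy, and put $\beta=K'n^{-1/2}(U_c^2+U_c'^2)$ with $K'$ large. A factor in this identity vanishes where $\beta=0$. Elsewhere $\beta\ge n^{-1/2}$, and the factor is
$$\lesssim(V^-)^2\big(\beta+\beta^2+1\{|L^-+\delta|\le\beta\}\big).$$
Here the superscript $-$ means that cluster $c$ is omitted from the relevant sample. We used $E|R_c|\lesssim n/C\lesssim1$.

Condition on cluster $c$ and its copy, and apply (B.3) and its bivariate version. The $c$th term is then $\lesssim E[(\beta+\beta^2)(u)\,(\beta+\beta^2)(v)]$. By (B.1), separated pairs contribute at most a constant times
$$C\,E\Big(\int(\beta+\beta^2)\,d\mu\Big)^2\lesssim m\eta\,\sup_uC\,E(\beta^2+\beta^4)\lesssim m\eta .$$
Thus $n^{-1/2}\int w\,d\mu$ has variance $O(\sigma^2/n+\kappa)=o(\sigma^2)$. The argument for $L^*$ is identical, since $L^*$ also has covariance $r$. ∎

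**Lemma 5.** We have $\hat\sigma_G/\sigma_G\to1$ in probability, and
$$\hat T=\int|L+\Delta|\,d\mu+o_P(\sigma)+O_P(n^{-1/2}\|\Delta\|_1),\qquad \hat T^*=\int|L^*|\,d\mu+o_P(\sigma).$$
The first expansion also holds if $\hat\omega$ is replaced by $\omega$ in $\hat T$.

*Proof.* Since $\operatorname{Var}(\hat n/n)\le m/N\to0$, we may assume $n/2\le\hat n\le2n$.

Let $\bar R=n^{-1}\sum_cR_c=E\bar R+n^{-1/2}\mathbf S$. The quantities $\hat\Gamma-\bar\Gamma$, $\sum_ce_c\hat\psi_c$ and $n\hat\omega^2$ are rational functions of $\bar R$. Their denominators are products of the coordinates $n^{-1}\sum_cp_{cj}$, whose means are bounded below. At $E\bar R$, the three functions equal $0$, $0$ and $n\omega^2\ge1/K$.

All of them therefore have bounded derivatives on a ball of some fixed radius $c_2$ about $E\bar R$, and so does $(n\hat\omega^2)^{-1/2}$. On the event $\mathcal E_u=\{|\mathbf S(u)|\le c_2\sqrt n\}$, Taylor's theorem gives
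$$\hat\Gamma/\hat\omega=\Delta+L+n^{-1/2}Q(\mathbf S)+O\big(|\mathbf S|^3/n+|\Delta||\mathbf S|/\sqrt n\big),$$
$$\sum_ce_c\hat\psi_c/\hat\omega=L^*+n^{-1/2}Q^*(\mathbf S)+O(|\mathbf S|^3/n),$$
for quadratic forms $Q,Q^*$ with bounded coefficients. On $\mathcal E_u$ both ratios are $O(\sqrt n)$, so the cap is inactive.

Next, $P(\mathcal E_u^c)\lesssim n^{-2}$. The capped integrands thus contribute $O(1/n)$ in mean off $\mathcal E_u$. So do the leading terms of the expansions, which are $O(n^{-1/2}|\mathbf S|^2)$ there. Lemma 4 now gives both claims. The same argument applies with $\omega$ in place of $\hat\omega$.

For the variance estimator, let $\hat\xi_c=\hat\psi_c/\hat\omega$. On $\mathcal E_u$, $|\hat\xi_c-\xi_c|\lesssim U_c|\mathbf S|/n$. In all cases, $\sum_c(\hat\xi_c-\xi_c)^2\le2+2\sum_c\xi_c^2$. Cauchy–Schwarz therefore gives $E\sum_c\|\hat\xi_c-\xi_c\|^2\lesssim1/n$.

The kernel $\tilde r=\sum_c\xi_c\otimes\xi_c$ satisfies $E\|\tilde r-r\|_{\rm HS}^2\le\kappa$. Hence the map $a\mapsto\sum_ca_c\xi_c$ from $\mathbb R^C$ to $L^2(\mu)$ has norm $\|\tilde r\|_{\rm op}^{1/2}=O_P(\sqrt\sigma)$. It follows that
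$$\|\hat r-r\|_{\rm HS}=O_P\big(\sqrt{\sigma/n}+1/n+\sqrt\kappa\big)=o_P(\sigma).$$
Finally, $|\mathcal V'(x)|\le|x|$, so $|\hat\sigma_G^2-\sigma_G^2|\le\iint|\hat r-r|(|\hat r|+|r|)=o_P(\sigma^2)$. ∎

### B.3 Proofs of Theorems 1, 2 and 4

*Theorem 1.* Under the null, $\sup|\Delta|=o(\sqrt\sigma)$. By Lemma 5, Theorem A and Lemma 2(i), the characteristic functions of $(\hat T-\sqrt{2/\pi})/\sigma_G$ and $S_G$ differ by $o(1)$. Since $S_G$ is tight and $\hat\sigma_G/\sigma_G\to1$, part (i) follows. Parts (ii) and (iii) follow from Lemmas 2(ii) and 3. In part (ii), $\lambda_1/\sigma\lesssim m\sqrt\eta\to0$, so every $\theta_j$ is zero. ∎

*Theorem 2.* The bounds on $\sigma$ are in Lemma 3.

For (ii), $\sigma^2\le\lambda_1=o(\sigma)$, so $\sigma\to0$. Lemma 2(i) gives $\int|G+\Delta|\,d\mu=T_G+\|\Delta\|^2/\sqrt{2\pi}+o_P(\sigma)$. Now argue as for Theorem 1, using Lemma 3(v).

For (i), let $\mathcal D=\int\min(\Delta^2,|\Delta|)\,d\mu$. We have $\|\Delta\|_1\le\sqrt{\mathcal D}+\mathcal D$ and $\|\Delta\|_1^2/\sigma\to\infty$. Therefore $M=(\mathcal D/\sigma)^{1/2}\to\infty$ and $n^{-1/2}\|\Delta\|_1=o(\mathcal D)$.

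On $\{|\Delta|\le M\}$, write $|L+\Delta|-|L|=\int_0^\Delta\operatorname{sgn}(L+x)\,dx$. By the Berry–Esseen theorem, its mean is at least $c_1\min(\Delta^2,|\Delta|)-O(n^{-1/2}|\Delta|)$. By (A.7), replacing $\operatorname{sgn}$ by $\phi'_{A_*}$ costs $O(n^{-1/2}|\Delta|)$ in $L^1$. By Lemma 1, the integral of the smoothed version over this set has variance $\lesssim\sigma M\mathcal D=\mathcal D^2/M$.

On $\{|\Delta|>M\}$, use $|L+\Delta|-|L|\ge|\Delta|-2|L|$. The integral of $E|L|$ over this set is at most $\mathcal D/M$.

Together these bounds give $\int|L+\Delta|\,d\mu\ge\int|L|\,d\mu+c_1\mathcal D-o_P(\mathcal D)$. Theorem A gives $\int|L|\,d\mu=\sqrt{2/\pi}+O_P(\sigma)$. Lemma 5 completes the proof. ∎

*Theorem 4.* By Lemmas 2(ii) and 3(iv), we may pass to a subsequence along which $S_G$ converges to a continuous distribution function $\mathsf F$.

Take two independent sets of signs $e_c^{(1)},e_c^{(2)}$. Apply Theorem A to the field $e_c^{(j)}\xi_c(u)$, indexed by $(u,j)$ with $j$ uniform on $\{1,2\}$. Let $a$ be an arbitrary constant on each half. The covariance is block diagonal with blocks $r$. By Lemma 5, the two standardized bootstrap statistics therefore converge jointly to independent variables with law $\mathsf F$.

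As in Hoeffding (1952), $P^*(\hat T^*\le\sqrt{2/\pi}+x\sigma_G)$ then has mean tending to $\mathsf F(x)$ and variance tending to zero. Continuity of $\mathsf F$ makes the convergence uniform in $x$.

Under the null, $\hat p=1-\mathsf F(\hat S)+o_P(1)$, which is asymptotically uniform by Theorem 1. Under the condition of Theorem 2(i), $(\hat T-\sqrt{2/\pi})/\sigma_G\to\infty$, so $\hat p\to0$. ∎

### B.4 Proofs for Example 1 and Theorem 3

*Example 1.* Given $\mathcal A_c$, the number $M_c$ of units in a window is a sum of independent Bernoulli variables, with mean at most $Kmh^d$. Hence $EU_c^8\lesssim EM_c^8\lesssim EM_c\lesssim n/C$. Similarly, for any two windows, the terms with $i\ne i'$ contribute $O(mh^dn/C)$ to $EU_c(z)U_c(z')$. This bounds $\gamma$. It also shows that covariances between distinct units contribute $o(1/n)$ to $\omega^2$. The remaining terms are $\gtrsim1/n$, because the four cells are disjoint. ∎

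*Theorem 3(ii).* Let $m'=\min(m,\lceil m_*\rceil)$, $N'=Cm'$ and $\delta=N'^{-2/(4s+D)}$. Then $\delta^s\asymp\rho^*$ and $m'^2\delta^d\lesssim1$. Subsampling preserves the unit-level law and the conditions of Example 1.

Take $h=b=\epsilon\delta$, where $\epsilon\to0$ so slowly that $\epsilon\ge1/\log C$ and $\epsilon^{D/2}(\rho/\rho^*)^2\to\infty$. Assumption 3(a) holds because $s>D/2$. Assumption 3(b) follows because $m'^2h^d\to0$. The left side of 3(c) equals $\epsilon^{2s+D/2}\to0$. Theorem 1(ii) gives the size.

For power, $\sigma^2\asymp\eta$, because $m'\gamma\to0$. Also $\int|\Gamma|\,d\mu_0\lesssim\int|\Gamma|\,d\mu$. For $H_0^\Pi$ with $q=0$ this is immediate. Otherwise, use $|\Gamma(z,z')|\le|\Gamma(z,z'')|+|\Gamma(z',z'')|$ and average over points $z''$ whose windows avoid both $\mathcal W_z$ and $\mathcal W_{z'}$. Thus
$$N'\eta\Big(\int|\Gamma|\,d\mu\Big)^2\Big/\sigma\gtrsim\epsilon^{D/2}(\rho/\rho^*)^2\to\infty,$$
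and Theorem 2(i) applies. Both conclusions hold along every sequence of laws, and hence uniformly. ∎

*Theorem 3(i).* Consider a regression with independent standard normal errors and mean $\varrho\sum_j\epsilon_jB_j$. Here the $\epsilon_j$ are random signs, and the functions $|B_j|\le1$ have disjoint supports containing $M_j$ design points. Given the design, the likelihood ratio against the zero mean has second moment at most
$$\prod_j\cosh(\varrho^2M_j)\le\exp\Big(\varrho^4\sum_jM_j^2/2\Big).$$
The total variation distance therefore tends to zero with $\varrho^4\sum_jEM_j^2$. Fix a small $\epsilon>0$.

*Case $m\le m_*$.* Put $\delta=N^{-2/(4s+D)}$ and $\varrho=\epsilon\delta^s$, so that $m\delta^d\le1\le N\delta^D$. Let $Y_{ci}=T_{ci}\tau(Z_{ci})+\varepsilon_{ci}$ with $\tau=\varrho\sum_j\epsilon_jB_j$. The $B_j$ are $\asymp\delta^{-D}$ smooth bumps of width $\delta$. Pack them into the part of $\mathcal Z$ where the first covariate and the first exposure coordinate are at most $1/3$. If $q=0$, use a single exposure value instead.

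Conditional independence of the covariates gives $EM_j^2\lesssim(N\delta^D)^2$. Hence $\varrho^4\sum_jEM_j^2\lesssim\epsilon^4$.

*Case $m>m_*$.* Put $\delta=C^{-2/(4s+q)}$ and $\varrho=\epsilon\delta^s$. Let $\theta(\pi)=\varrho\sum_j\epsilon_jB_j(\pi)$, with $\asymp\delta^{-q}$ bumps placed as before. If $q=0$, use the indicator of one exposure value. Take a fixed smooth bump $B(x)$ supported in $\{x\in[0,1]^d:x_1\le1/3\}$, and set
$$Y_{ci}=T_{ci}B(X_{ci})\{\theta(\Pi_c)+\vartheta_c\}+\varepsilon_{ci},$$
with independent standard normal $\vartheta_c$ and $\varepsilon_{ci}$. The data depend on $\theta$ only through the $C$ variables $\theta(\Pi_c)+\vartheta_c$. In that regression $EM_j^2\lesssim(C\delta^q)^2$, so again $\varrho^4\sum_jEM_j^2\lesssim\epsilon^4$.

In both cases the laws belong to $\mathcal P$, and $\varrho=0$ gives a law in $\mathcal P_0$. Comparing points in the corner with points outside it gives $\int|\Gamma|\,d\mu_0\gtrsim\varrho\asymp\epsilon\rho^*$, for either hypothesis and every choice of signs. The alternatives thus lie in $\mathcal P(\rho)$ for large $C$. Letting $\epsilon\downarrow0$ proves the claim. ∎

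### B.5 Proof of Proposition 1

(a) Example 1 applies, and $\gamma\to0$. Identify $u$ with $x$, since reversing the two exposures only changes a sign. Direct calculation gives
$$r(x,x')=(1-\varrho)\prod_l(1-|x_l-x_l'|/h)_++\varrho,\qquad \varrho=\frac{\omega_1^2}{\omega_0^2+\omega_1^2},$$
where
$$\omega_0^2\asymp\frac1n,\qquad \omega_1^2=\frac2C\sum_{\pi\in\{1/3,2/3\}}\Big(1-\frac1{m\pi}\Big).$$
Thus $\varrho\asymp m\eta$, $\varrho\le\lambda_1\le\varrho+\eta$, and $\sigma_G^2=(1+o(1))\varrho^2/\pi+O(\eta)$.

If $\liminf m^2\eta>0$, then $\theta_1>0$ along every convergent subsequence. If $m^2\eta\to\infty$, then $\theta_1=1/\sqrt2$, which leaves no variance for the other terms of (1).

In the latter case, the integral in (2) is at least
$$(1-\varrho)^{-1/2}\int\min(|\hat\Gamma|/\omega,\hat n)\,d\mu .$$
Subtract $\sqrt{2/\pi}$ and divide by $\varrho$. By Lemma 5, Theorem A and Lemma 2, the result converges in law to $\mathbb Z_1^2/\sqrt{2\pi}$, which is positive almost surely. Since $\varrho/\sqrt\eta\to\infty$, (2) follows.

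(b) Apply Chernoff's bound on a grid of cubes of side $h/2$. With probability tending to one, all cell counts $P_j=\sum_cp_{cj}$ are of order $n$, uniformly in $u$. Condition on such a design.

Then $\hat\Gamma$ is normal with variance $\sum_j1/P_j$. It is independent of $\hat\omega^2=\sum_j\chi^2_{P_j-1}/P_j^2$, whose mean is at most $(1-c_1/n)\sum_j1/P_j$. Jensen's inequality gives $E|\hat\Gamma/\hat\omega|\ge\sqrt{2/\pi}+c_1/n$. The ratio has a bounded fourth moment, so the cap lowers its mean by only $O(n^{-3})$.

Ratios at points with disjoint windows are conditionally independent, and $\hat r$ vanishes at such pairs. Both the conditional variance of $\hat T$ and $\hat\sigma_G^2$ are therefore $O(\eta)$. Chebyshev's inequality bounds the acceptance probability by $K'n^2\eta$ when $n^2\eta$ is small. Otherwise the bound is trivial for large $K'$. ∎

## C Proof of Theorem A

Let $F_A(x)=\sigma^{-1}\int a\,\phi_A(x+\Delta)\,d\mu$. We treat high, middle and low frequencies in turn.

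**Step 1: high frequencies.** By (A.7), $E|F(L)-F_{A_*}(L)|\lesssim\ell/\sigma\to0$. The same holds for $G$.

**Step 2: middle frequencies.** Let $Y_t(x)=\int a\cos t(x+\Delta)\,d\mu$. We claim that
$$E\{Y_t(L)-EY_t(G)\}^2\lesssim\sigma^2\quad\text{uniformly for }1\le t\le2A_*.\tag{C.1}$$
By (A.1), the two means differ by $O(\ell+\sqrt{\ell\sigma})$.

To bound the variance, put $\varphi_u=Ee^{it\xi_1(u)}$ and write the Hoeffding decomposition
$$e^{itL(u)}=\varphi_u^C+\varphi_u^{C-1}\sum_c(e^{it\xi_c(u)}-\varphi_u)+\Omega(u).$$
Let $p=\varphi_u\overline{\varphi_v}$ and $p+x=Ee^{it(\xi_1(u)-\xi_1(v))}$. Then
$$E\Omega(u)\overline{\Omega(v)}=(p+x)^C-p^C-Cp^{C-1}x .$$
Its modulus is at most $C^2|x|^2\max(|p|,|p+x|)^{C-2}$. For separated pairs, (A.3) and (A.4) bound this by a constant times $t^6e^{-c_1t^2}\bar r^2$. For the other pairs, the covariance is at most $1\le4r^2$ in modulus. So $\Omega$ contributes $O(\sigma^2)$ to the variance.

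In the linear part, write $e^{it\xi_c}-\varphi_u$ as $it\xi_c$ plus a centered version of a term bounded by $t^2\xi_c^2/2$. By (A.2), these second terms contribute variance $O(\kappa)$. The first terms contribute
$$-t\int a\,\operatorname{Im}(e^{it\Delta}\varphi_u^{C-1})\,L\,d\mu .$$
By (A.2), the coefficient of $L$ is $O(\sqrt\sigma)$. The variance is thus $O(\lambda_1\sigma)=O(\sigma^2)$. This proves (C.1), and the same argument applies with $G$ in place of $L$.

For fixed $A\ge1$ and large $C$,
$$F_{A_*}-F_A=-\frac2{\pi\sigma}\int_A^{2A_*}\{\chi(t/A_*)-\chi(t/A)\}\,Y_t\,\frac{dt}{t^2}.$$
By (C.1), this is within $O(1/A)$ in $L^1$ of one and the same deterministic number, whether it is evaluated at $L$ or at $G$. The implied constant does not depend on $A$.

It remains to prove the theorem for $F_A$ with $A$ fixed. From now on constants may depend on $A$, and $\phi=\phi_A$.

**Step 3: a bound for odd derivatives.** Let $y$ be deterministic, let $l\in\{1,3\}$, and put $W=\int\phi^{(l)}(H+\Delta)\,y\,d\mu$. We claim that
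$$(EW^4)^{1/4}\lesssim\sqrt\sigma\,\|y\|.\tag{C.2}$$
The function $\phi^{(l)}$ is a mixture of sines, so (A.2) gives $|EW|\lesssim\sqrt\sigma\|y\|$.

Let $W^{(j)}$ be $W$ after the $j$th summand of $H$ is resampled, and let $d_j$ be the change in that summand. Theorem 2 of Boucheron et al. (2005) gives
$$E(W-EW)^4\lesssim E\Big(\sum_j(W^{(j)}-W)^2\Big)^2.$$
By Taylor's theorem,
$$W^{(j)}-W=\int\phi^{(l+1)}(H+\Delta)\,y\,d_j\,d\mu+O\Big(\int|y|\min(d_j^2,|d_j|)\,d\mu\Big).$$
Consequently,
$$\sum_j(W^{(j)}-W)^2\lesssim\|y\|^2\Big(\Big\|\sum_jd_j\otimes d_j\Big\|_{\rm HS}+\sum_j\int\min(d_j^4,d_j^2)\,d\mu\Big).$$
The first term in parentheses has second moment $O(\sigma^2+\kappa)$. The second has mean $O(\ell)$ and variance $O(\kappa)$. This proves (C.2).

**Step 4: low frequencies.** We use Lindeberg's replacement method. Let $H=\sum_{j<c}\xi_j+\sum_{j>c}\xi_j^G$, and let $\xi$ be $\xi_c$ or $\xi_c^G$. Write
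$$F_A(H+\xi)-F_A(H)=X+X',\qquad X=\sigma^{-1}\int a\,\phi'(H+\Delta)\,\xi\,d\mu .$$
Then $|X'|\lesssim\|\xi\|^2/\sigma$, and
$$X'=\sigma^{-1}\int a\Big\{\tfrac12\phi''(H+\Delta)\xi^2+\tfrac16\phi'''(H+\Delta)\xi^3+O(\xi^4)\Big\}d\mu .$$
Also,
$$e^{i(X+X')}=1+iX-X^2/2+iX'+O(|X|^3+|XX'|+X'^2).$$

Given $H$, the terms $X$, $X^2$ and the $\xi^2$ term of $X'$ have the same mean for both choices of $\xi$. The conditional mean of the $\xi^3$ term has $L^1$ norm $O(C^{-1}\sqrt{\ell/\sigma})$. This follows from (C.2) with $y=aC\,E\xi^3$, since $|y|\lesssim\sqrt\ell$. The $\xi^4$ term has $L^1$ norm $O(C^{-1}\ell/\sigma)$.

For the remainder, $EX'^2\lesssim\kappa/(C\sigma^2)$. Conditioning on $\xi$ and using (C.2) gives $EX^4\lesssim\kappa/(C\sigma^2)$. By Lemma 1 and (A.2),
$$|E\phi'(H(u)+\Delta(u))\,\phi'(H(v)+\Delta(v))|\lesssim\bar r+\sigma .$$
Therefore $EX^2\lesssim(C\sigma^2)^{-1}\iint|r|(\bar r+\sigma)\lesssim1/C$. By Cauchy–Schwarz, $E|X|^3+E|XX'|\lesssim\sqrt\kappa/(C\sigma)$.

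Summing over $c$ gives
$$|Ee^{iF_A(L)}-Ee^{iF_A(G)}|\lesssim\sqrt{\ell/\sigma}+\ell/\sigma+\sqrt\kappa/\sigma+\kappa/\sigma^2\to0 .$$
With Steps 1 and 2, it follows that $\limsup|Ee^{iF(L)}-Ee^{iF(G)}|=O(1/A)$. Letting $A\to\infty$ completes the proof. ∎
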